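# Cubic Regularization Under Inexact Information Without Bounded Iterates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known rate of Newton's method with cubic regularization and inexact Hessians on convex problems presupposes that all iterates stay near a solution. We determine what the method achieves when only the initial distance is controlled. Suppose that the Hessian estimates have error at most $\delta$ and are shifted by $\nu I$. With the standard shift $\nu=\delta$, the method can fail to minimize a smooth convex function of two variables. For $\nu>\delta$, its dimension-free worst-case error after $T$ iterations has exact order $T^{-\sqrt{1-\delta^2/\nu^2}}$. We also find the exponent when the cubic parameter grows like $t^b$ with $b<1$. Finally, for a fixed cubic parameter and a nondecreasing function $F$, some schedule of shifts guarantees error $O(F(T)/T)$ for all $T$ if and only if $\sum_t 1/(tF(t)^2)<\infty$.

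**Keywords:** convex optimization, inexact Newton method, cubic regularization, unbounded level sets, worst-case analysis.

## 1 Introduction

This paper concerns the problem
$$\min_{x\in\mathbb R^n} f(x),\tag{1.1}$$
where $f$ is convex and twice differentiable, has a minimizer $x_*$, and satisfies
$$\|\nabla^2f(x)-\nabla^2f(x')\|\le\gamma\|x-x'\|\qquad\forall x,x'\in\mathbb R^n.\tag{1.2}$$
The inexact Newton method with cubic regularization (INCR) of Ghadimi, Liu and Zhang (2017) moves from $x_t$ to the solution of
$$\min_x\Big\{\langle\nabla f(x_t),x-x_t\rangle+\frac12\langle H_t(x-x_t),x-x_t\rangle+\frac{\eta_t}6\|x-x_t\|^3\Big\},\tag{1.3}$$
where $H_t$ overestimates the Hessian. Those authors take $H_t=\hat H_t+\nu I$, where $\hat H_t$ is an estimate with error at most $\delta$. They use $\nu=\delta$ for INCR and $\nu=3\delta$ for its accelerated variant. For $\eta_t=\gamma$ and $\nu=\delta$, they prove that INCR satisfies
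$$f(x_T)-f(x_*)=O\Big(\frac{\delta D^2}{T}+\frac{\gamma D^3}{T^2}\Big),\qquad D=\sup_t\|x_t-x_*\|.\tag{1.4}$$

The finiteness of $D$ is their Assumption 2. They estimate $D$ by the diameter of the initial level set, which can be infinite, or finite but arbitrarily larger than $\|x_0-x_*\|$. They point out that their accelerated method needs no such assumption. Gradient descent, with which they compare (1.4), does not need it either.

It is therefore natural to ask whether $D$ is an artifact of the analysis and, if it is not, what the true rate is in terms of $\|x_0-x_*\|$. The answer depends on the shift $\nu$, which affects only the constant in (1.4).

### 1.1 Our contribution

Let $\mathcal E_T$ be the worst optimality gap of INCR after $T$ iterations, given only that $\|x_0-x_*\|\le R$.

First, we determine the behavior of $\mathcal E_T$ for every constant shift $\nu\ge\delta$ and every schedule $\eta_t=\eta(t+1)^b$ with $\eta\ge\gamma$ and $0\le b<1$. Put
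$$c=\sqrt{1-\delta^2/\nu^2}.\tag{1.5}$$
There are three regimes.

| Parameters | Worst-case behavior |
|---|---|
| $c>\max\{0,2b-1\}$ | $\mathcal E_T=\Theta(T^{-c})$ |
| $c\le 2b-1$ | $\mathcal E_T=T^{1-2b+o(1)}$ and $\mathcal E_T\to0$ |
| $c=0$ and $b<1/2$ | $\mathcal E_T\not\to0$ |

In particular, no constant choice of the parameters gives the rate $1/T$. The shift $3\delta$ with $\eta_t=\gamma$ gives exactly $T^{-2\sqrt2/3}$.

Second, we show that the failure in the last regime, which contains the original parameters $\nu=\delta$ and $\eta_t=\gamma$, already occurs in the plane. On one fixed $C^\infty$ function, the iterates escape to infinity and the objective values converge to a nonoptimal limit.

Finally, we allow arbitrary schedules of shifts with a fixed cubic parameter, and characterize the attainable rates by a summability test. For example, $O((\log T)^{1/2+\epsilon}/T)$ is attainable for every $\epsilon>0$, whereas $O((\log T)^{1/2}/T)$ is not, even on quadratics.

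### 1.2 Other related works

Bounded level sets are also assumed in the convex analyses of cubic regularization by Nesterov and Polyak (2006) and Cartis, Gould and Toint (2012). Later work on inexact Hessians has settled the oracle complexity through accelerated methods (Agafonov et al., 2024; Chen et al., 2026; Agafonov et al., 2026). The corresponding lower bound has order $\delta R^2/T^2+\gamma R^3/T^{7/2}$, so it does not reveal the role of $D$ in (1.4). Our results concern INCR itself, for which we know of no earlier sharp rate in terms of $R$.

INCR behaves like a variable metric method. Such methods are usually analyzed under a summability condition on the changes of the metric (Combettes and Vũ, 2013), or under a level set condition (Lee and Wright, 2019). Wei, Qi and Jiang (1997) prove convergence in value for a class of descent methods without assuming bounded iterates. For the related model of relative gradient errors, Vernimmen and Glineur (2025) bound the gradient norm in terms of the initial optimality gap. Vasin and Gasnikov (2026) rule out the accelerated rate for a class of methods in that model.

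Three of our ingredients have earlier sources. The potential in Lemma 3 is of the kind commonly used for proximal point methods (see Güler, 1991). The function in Theorem 8 is a smoothed, higher-degree version of the classical convex function $y^2/\xi$, which has stationary sequences that are not minimizing; see Todd (1989) for such behavior in descent methods. Lemma 9 uses quadratics with geometrically spaced eigenvalues, as in the path length bounds of Gupta, Balakrishnan and Ramdas (2021).

### 1.3 Notation

Norms are Euclidean for vectors and spectral for matrices, and $x^{(i)}$ is the $i$th coordinate of $x$. We write
$$s_t=x_{t+1}-x_t,\qquad r_t=\|x_t-x_*\|,\qquad \Delta_t=f(x_t)-f(x_*).$$
The numbers $\gamma,\delta,R>0$ are fixed throughout. The relation $u\lesssim v$ means $u\le Cv$, where $C$ depends only on these numbers and on the parameters of the method. It never depends on $n$, $f$, the Hessian estimates, or the iteration counter. We write $u\asymp v$ if $u\lesssim v\lesssim u$.

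## 2 Inexact Newton method without bounded iterates

This section proves the upper bounds. We state the method with the shift displayed as a parameter.

> **Algorithm 1** (INCR of Ghadimi, Liu and Zhang, 2017)
>
> Input: $x_0\in\mathbb R^n$ and sequences $\{\nu_t\}_{t\ge0}$, $\{\eta_t\}_{t\ge0}$.
>
> For $t=0,1,\dots$:
> 1. Obtain a symmetric estimate $\hat H_t$ of $\nabla^2f(x_t)$ and put $H_t=\hat H_t+\nu_tI$.
> 2. Let $x_{t+1}$ solve (1.3).

**Assumption 1.** For all $t\ge0$, we have $\|\hat H_t-\nabla^2f(x_t)\|\le\delta$, $\nu_t\ge\delta$, and $\eta_t\ge\gamma$.

A sequence generated under this assumption is called a *run*. For given parameter sequences, $\mathcal E_T$ is the supremum of $\Delta_T$ over all $n$, all $f$ as in (1.1)–(1.2), and all runs with $r_0\le R$. The cases $\nu_t=\delta$ and $\nu_t=3\delta$ give exactly the matrix inequalities in Assumptions 1 and 4 of Ghadimi, Liu and Zhang, with their $\mu_t$ equal to $2\delta$ and $4\delta$, respectively.

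Since $0\preceq H_t-\nabla^2f(x_t)\preceq2\nu_tI$ and $\eta_t\ge\gamma$, their basic inequality takes the following form.

**Lemma 1** (Ghadimi, Liu and Zhang, 2017, Lemma 1). *Every run satisfies, for all $x\in\mathbb R^n$,*
$$f(x_{t+1})+\frac{\eta_t}{12}\|x-x_{t+1}\|^3\le f(x)+\nu_t\|x-x_t\|^2+\frac{\eta_t}3\|x-x_t\|^3.\tag{2.1}$$

Taking $x=x_t$, and taking $x=x_*$ at $t=0$, we obtain
$$\eta_t\|s_t\|^3\le12(\Delta_t-\Delta_{t+1}),\qquad \Delta_1+r_1\lesssim1,\qquad\sum_{t\ge1}\|s_t\|^3\lesssim1.\tag{2.2}$$
Taking $x=x_t+\alpha(x_*-x_t)$ gives
$$\Delta_{t+1}\le(1-\alpha)\Delta_t+\nu_t\alpha^2r_t^2+\frac{\eta_t}3\alpha^3r_t^3\qquad\forall\alpha\in[0,1].\tag{2.3}$$

It remains to control $r_t$. Define the effective shift and the effective error by
$$\bar\nu_t=\nu_t+\frac{\eta_t}2\|s_t\|,\qquad\bar\delta_t=\delta+\frac\gamma2\|s_t\|.$$
Our first estimate uses the cubic parameter.

**Lemma 2.** *Every run satisfies*
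$$\|\nabla f(x_{t+1})+\bar\nu_ts_t\|\le\bar\delta_t\|s_t\|\tag{2.4}$$
*and $r_{t+1}\le r_t+2\bar\delta_t/\eta_t$.*

*Proof.* The optimality condition of (1.3) is $\nabla f(x_t)+\hat H_ts_t+\bar\nu_ts_t=0$. Hence the vector on the left of (2.4) equals $\nabla f(x_{t+1})-\nabla f(x_t)-\hat H_ts_t$. Now (2.4) follows from (1.2) and Assumption 1.

Let $z=x_{t+1}-x_*$. Convexity gives $\langle\nabla f(x_{t+1}),z\rangle\ge0$, so (2.4) implies
$$\langle s_t,z\rangle\le\frac{\bar\delta_t\|s_t\|}{\bar\nu_t}\,r_{t+1}\le\frac{2\bar\delta_t}{\eta_t}\,r_{t+1}.$$
The second claim follows because $r_{t+1}^2\le\langle s_t,z\rangle+r_tr_{t+1}$. ∎

The second estimate uses the margin between the shift and the error. Suppose that $m:=\inf_t(\nu_t-\delta)>0$, and define
$$c_t=\sqrt{1-\bar\delta_t^2/\bar\nu_t^2},\qquad a_t=\frac1{c_t^2\bar\nu_t},\qquad A_1=\frac2m,\qquad A_{t+1}=A_t+a_t,\qquad\theta_t=\frac{a_t}{A_t}.$$
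Since $\bar\nu_t-\bar\delta_t\ge\nu_t-\delta$, we have
$$\frac1{\bar\nu_t}\le a_t\le\frac1{\nu_t-\delta},\qquad\theta_t\le\frac12.\tag{2.5}$$

**Lemma 3.** *If $m>0$, then $V_t:=r_t^2+2A_t\Delta_t$ satisfies*
$$V_T\le V_1\exp\Big(\sum_{t=1}^{T-1}\big[(1-c_t)\theta_t+\theta_t^2\big]\Big)\qquad\forall T\ge1.\tag{2.6}$$

*Proof.* Write $g=\nabla f(x_{t+1})$. Squaring (2.4) and dividing by $c_t^2\bar\nu_t^2$ gives
$$\|s_t\|^2+c_t^2a_t^2\|g\|^2\le-2a_t\langle g,s_t\rangle.$$
By convexity, $-\langle g,s_t\rangle\le\Delta_t-\Delta_{t+1}$. Thus $d:=s_t+c_ta_tg$ satisfies
$$\|d\|^2\le-2(1-c_t)a_t\langle g,s_t\rangle\le2(1-c_t)a_t(\Delta_t-\Delta_{t+1}).$$
Using $\langle g,x_{t+1}-x_*\rangle\ge\Delta_{t+1}$ and then the arithmetic–geometric mean inequality, we get
$$\begin{aligned}r_{t+1}^2-r_t^2&\le2\langle s_t,x_{t+1}-x_*\rangle\le-2c_ta_t\Delta_{t+1}+2\|d\|r_{t+1}\\&\le-2c_ta_t\Delta_{t+1}+2A_t(\Delta_t-\Delta_{t+1})+(1-c_t)\theta_tr_{t+1}^2.\end{aligned}$$
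Consequently,
$$V_{t+1}-V_t\le(1-c_t)\theta_t\big(r_{t+1}^2+2A_t\Delta_{t+1}\big)\le(1-c_t)\theta_tV_{t+1}.$$
Since $(1-u)^{-1}\le\exp(u+u^2)$ on $[0,1/2]$, this proves (2.6). ∎

We apply these estimates to the parameters
$$\nu_t=\nu\ge\delta,\qquad\eta_t=\eta(t+1)^b,\qquad\eta\ge\gamma,\quad0\le b<1.\tag{2.7}$$

**Theorem 4.** *Let the parameters be given by (2.7), and let $c$ be as in (1.5).*

*a) We have $\mathcal E_T\lesssim T^{1-2b}$. If $b=1/2$, then $\mathcal E_T\lesssim1/\log(T+1)$.*

*b) If $\nu>\delta$, then $\mathcal E_T\lesssim T^{-c}$, and every run with $r_0\le R$ satisfies $r_T^2\lesssim T^{1-c}$.*

*Proof.* For part a), put $\alpha=3/(t+3)$ in (2.3), multiply by $(t+1)(t+2)(t+3)$, and sum. This gives
$$\Delta_T\le\frac9{T^3}\sum_{t=0}^{T-1}\big[\nu(t+1)r_t^2+\eta_tr_t^3\big].\tag{2.8}$$
By (2.2), $\bar\delta_t\lesssim1$ for $t\ge1$. Lemma 2 then yields $r_t\lesssim(t+1)^{1-b}$, and (2.8) gives $\Delta_T\lesssim T^{1-2b}$.

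If $b=1/2$, then (2.3) becomes $\Delta_{t+1}\le(1-\alpha)\Delta_t+C(\alpha^2t+\alpha^3t^2)$ for $t\ge1$. By (2.2), we can fix a constant $\kappa\in(0,1/(4C)]$ with $\kappa\Delta_1\le1$ for all runs. The choice $\alpha=\kappa\Delta_t/t$ gives $\Delta_{t+1}\le\Delta_t-\kappa\Delta_t^2/(2t)$. Hence $1/\Delta_{t+1}\ge1/\Delta_t+\kappa/(2t)$ as long as the gaps are positive, which proves the logarithmic bound.

For part b), we first show that $A_t\asymp t$. By (2.2) and part a),
$$\sum_{t=T}^{2T-1}(\eta_t\|s_t\|)^3\lesssim T^{2b}\Delta_T\lesssim T.$$
So at least half of these indices have $\bar\nu_t\lesssim1$. Together with (2.5), this gives $A_t\asymp t$ and $\theta_t\lesssim1/t$.

Next, $\bar\delta_t/\bar\nu_t\le\delta/\nu+\gamma\|s_t\|/(2\nu)$, and both $\bar\delta_t/\bar\nu_t$ and $\delta/\nu$ are at most one. Hence $c^2-c_t^2\le\gamma\|s_t\|/\nu$, and so $c-c_t\le\gamma\|s_t\|/(c\nu)$. Hölder's inequality and (2.2) give $\sum_{t\ge1}\|s_t\|\theta_t\lesssim1$. Moreover,
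$$\sum_{t=1}^{T-1}\theta_t\le\sum_{t=1}^{T-1}\big[\log(1+\theta_t)+\theta_t^2\big]=\log\frac{A_T}{A_1}+O(1)\le\log T+O(1).$$
The exponent in (2.6) is therefore at most $(1-c)\log T+O(1)$. Thus $V_T\lesssim T^{1-c}$, and both claims follow. ∎

Part b) allows the iterates to move away from $x_*$ at a polynomial rate while the objective decreases. The next section shows that this really happens.

## 3 Lower bounds for constant shifts

We construct the hard instances by prescribing a trajectory and then checking that suitable Hessian estimates produce it. The following lemma reduces this check to one inequality per step.

**Lemma 5.** *Let $\nu_t\ge\delta$ and $\eta_t\ge\gamma$. A sequence $\{x_t\}$ is a run for $f$ if, at every step,*
$$\Big\|\nabla f(x_t)+\nabla^2f(x_t)s_t+\Big(\nu_t+\frac{\eta_t}2\|s_t\|\Big)s_t\Big\|\le\delta\|s_t\|.\tag{3.1}$$

*Proof.* Let $v$ be the vector on the left. If $v=0$, take $\hat H_t=\nabla^2f(x_t)$. Otherwise, let $U$ be a symmetric orthogonal matrix that maps $s_t/\|s_t\|$ to $-v/\|v\|$; the identity or a reflection will do. Take
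$$\hat H_t=\nabla^2f(x_t)+\frac{\|v\|}{\|s_t\|}U.$$
In both cases Assumption 1 holds, and the gradient of the strictly convex function in (1.3) vanishes at $x_{t+1}$. ∎

For the rest of this section, fix a convex $C^\infty$ function $\varphi:\mathbb R\to\mathbb R$ with $\varphi=0$ on $(-\infty,0]$ and $\varphi'=1$ on $[1,\infty)$. Then $0\le\varphi'\le1$ and $\varphi(z)\ge z-1$.

**Theorem 6.** *Let the parameters be given by (2.7), and suppose that $c>\max\{0,2b-1\}$. For every $T\ge1$, there are a function $f$ as in (1.1)–(1.2), with $n\lesssim T$, and a run with $r_0=R$ such that*
$$\Delta_T\gtrsim T^{-c},\qquad r_T^2\gtrsim T^{1-c}.$$

*Proof.* Dividing $f,\gamma,\delta,\nu,\eta$ by $\nu$ does not change the runs. So we may assume that $\nu=1$ and $c^2+\delta^2=1$. We index the run by $t=t_0,\dots,t_0+T$, where $t_0$ is a large integer independent of $T$. The cubic parameter at index $t$ is then at most $\eta t^b$. Until $t_0$ is fixed in Step 4, all implied constants are also independent of $t_0$. Put
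$$N=4(t_0+T),\qquad\zeta=\frac{1+c}\delta,\qquad\epsilon=\frac12\min\Big\{\frac18,\frac{1+c}2-b\Big\},\qquad\rho_t=\frac\delta c-t^{-\epsilon}.$$
We take $t_0\ge2$ large enough that $\rho_t\ge0$ for $t\ge t_0$.

*Step 1: scalar sequences.* Let $\tau_{t_0}=t_0/c$, and define $G_{t_0}>0$ by $(1+\zeta^2)\tau_{t_0}^2G_{t_0}^2=R^2$. Define positive numbers $\tau_t$ and $G_t$ recursively by
$$(1+\zeta^2)(\tau_t-1)\tau_{t+1}=(\tau_t-1)^2+(\zeta\tau_t+\rho_t)^2,\qquad\tau_{t+1}G_{t+1}^2=(\tau_t-1)G_t^2.\tag{3.2}$$
Since $2\zeta^2/(1+\zeta^2)=1+c$ and $2\zeta/(1+\zeta^2)=\delta$, the first recursion reads
$$\tau_{t+1}=\tau_t+c+\delta\rho_t+\frac{(\zeta+\rho_t)^2}{(1+\zeta^2)(\tau_t-1)}.$$
Thus $\tau_t\ge\max\{2,ct\}$. As $c+\delta^2/c=1/c$, we get $\tau_{t+1}-\tau_t=1/c+O(t^{-\epsilon})$. It follows that
$$\tau_t=t/c+O(t^{1-\epsilon}),\qquad\log(1-1/\tau_t)=-c/t+O(t^{-1-\epsilon}).$$
The second recursion multiplies $\tau_tG_t^2$ by $1-1/\tau_t$ at each step. Therefore
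$$G_t^2\asymp t_0^{c-1}t^{-1-c},\qquad\text{and in particular}\qquad t^{-2}\lesssim G_t^2\lesssim t^{-1-c}.\tag{3.3}$$
Define positive weights by $w_{t+1}^2=G_t^2-G_{t+1}^2$ for $t_0\le t<N$, and $w_{N+1}=G_N$. Then
$$w_{t+1}^2=\frac{\tau_{t+1}-\tau_t+1}{\tau_{t+1}}\,G_t^2\asymp\frac{G_t^2}t\quad(t<N),\qquad w_i\gtrsim i^{-3/2}\quad(i\le N+1).\tag{3.4}$$

*Step 2: the trajectory.* Label the standard basis vectors $e_0,e_{t_0+1},\dots,e_{N+1}$. Put $p_t=\sum_{i>t}w_ie_i$, so that $\|p_t\|=G_t$. The vector $p_t$ will approximate $\nabla f(x_t)$. Starting from $x_N=\tau_Np_N+\zeta\tau_NG_Ne_0$, define backwards
$$x_t=\alpha_tx_{t+1}+\beta_tp_t,\qquad\alpha_t=\frac{\zeta\tau_t}{\zeta\tau_t+\rho_t},\qquad\beta_t=\tau_t-\alpha_t(\tau_t-1)\ge1.\tag{3.5}$$
All coordinates of $x_t$ are nonnegative, and $x_t^{(i)}=0$ for $t_0<i\le t$. We claim that
$$\langle p_t,x_t\rangle=\tau_tG_t^2,\qquad\|x_t\|^2=(1+\zeta^2)\tau_t^2G_t^2.\tag{3.6}$$
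This holds at $t=N$. If it holds at $t+1$, then (3.2) gives
$$\langle p_t,x_{t+1}\rangle=\langle p_{t+1},x_{t+1}\rangle=(\tau_t-1)G_t^2,\qquad\|x_{t+1}\|^2=\big[(\tau_t-1)^2+(\zeta\tau_t+\rho_t)^2\big]G_t^2.$$
Hence $x_{t+1}=(\tau_t-1)p_t+(\zeta\tau_t+\rho_t)G_tu_t$ for some unit vector $u_t\perp p_t$. By (3.5), $x_t=\tau_tp_t+\zeta\tau_tG_tu_t$, which proves (3.6). We also obtain
$$s_t=-p_t+\rho_tG_tu_t,\qquad\|s_t\|=G_t\sqrt{1+\rho_t^2}.\tag{3.7}$$

From now on, let $t\le N/4$. Since $\alpha_j^{-1}=1+O(1/j)$, we have $\prod_{j=t}^{2t}\alpha_j\gtrsim1$. Unrolling (3.5) therefore gives
$$x_t^{(i)}\gtrsim w_i\min\{i-t,t\}\qquad(t<i\le N+1).\tag{3.8}$$

*Step 3: the objective.* Let $\ell_i=(w_i\max|\varphi'''|/\gamma)^{1/2}$ and
$$f(x)=\sum_{i=t_0+1}^{N+1}w_i\ell_i\,\varphi\big(x^{(i)}/\ell_i\big).$$
This function is convex and is minimized at $x_*=0$, and $\|x_{t_0}\|=R$ by (3.6). Its Hessian is diagonal, and each diagonal entry is a $\gamma$-Lipschitz function of one coordinate. So (1.2) holds.

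The vectors $\nabla f(x_t)$ and $p_t$ can differ only in coordinates $i>t$ with $x_t^{(i)}<\ell_i$, and there by at most $w_i$. By (3.4), $\ell_i/w_i\lesssim i^{3/4}$. Thus (3.8) shows that each such index has $\min\{i-t,t\}\lesssim i^{3/4}$, which leaves two groups.

- The indices $i\le2t$ satisfy $i-t\lesssim t^{3/4}$. By (3.4), their squared weights sum to $O(t^{-1/4}G_t^2)$.
- The indices $i>2t$ satisfy $i\gtrsim t^{4/3}$. If $i_0$ is the smallest of them, their squared weights sum to at most $G_{i_0-1}^2$. By (3.3), this is $O(t^{-1/3}G_t^2)$.

Since $\varphi''(0)=0$, only the coordinates $i>t$ contribute to $\nabla^2f(x_t)$. Altogether,
$$\|\nabla f(x_t)-p_t\|\lesssim t^{-1/8}G_t,\qquad\|\nabla^2f(x_t)\|\lesssim\max_{i>t}\sqrt{w_i}\lesssim t^{-1/4},\qquad\eta t^b\|s_t\|\lesssim t^{b-(1+c)/2}.\tag{3.9}$$

*Step 4: verification.* By (3.7) and (3.9), the left side of (3.1) is at most $(\rho_t+O(t^{-2\epsilon}))G_t$. The function $\rho\mapsto\delta\sqrt{1+\rho^2}-\rho$ vanishes at $\delta/c$, and its derivative is at most $-(1-\delta)$. So the right side of (3.1) is at least $(\rho_t+(1-\delta)t^{-\epsilon})G_t$. For large $t_0$, (3.1) therefore holds strictly at every step, and the trajectory is a run.

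Finally, let $t=t_0+T$. For large $t_0$ and $2t<i\le3t$, (3.8) gives $x_t^{(i)}-\ell_i\gtrsim tw_i$. Hence
$$f(x_t)\ge\sum_{2t<i\le3t}w_i\big(x_t^{(i)}-\ell_i\big)\gtrsim tG_t^2.$$
Also, $\|x_t\|^2\asymp t^2G_t^2$ by (3.6). Fixing $t_0$ and applying (3.3) completes the proof. ∎

**Corollary 7.** *Let the parameters be given by (2.7).*

*a) If $c>\max\{0,2b-1\}$, then $\mathcal E_T\asymp T^{-c}$.*

*b) If $c\le2b-1$, then $\mathcal E_T=T^{1-2b+o(1)}$ and $\mathcal E_T\to0$.*

*Proof.* Part a) combines Theorems 4 and 6. In part b), the upper bound and the convergence follow from Theorem 4a). For the lower bound, take any $c'\in(2b-1,1)$ and put $\delta'=\nu\sqrt{1-c'^2}<\delta$. A run with error $\delta'$ is also a run with error $\delta$. So Theorem 6 gives $\mathcal E_T=\Omega(T^{-c'})$. ∎

Two comments are in order. First, the inequalities (3.1) in the proof of Theorem 6 are strict and finite in number. They survive the addition of $\lambda\|x\|^2/2$ to $f$, for a small $\lambda>0$ depending on $T$. The lower bound thus persists for functions with a unique minimizer and bounded level sets.

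Second, Step 4 also proves $\|\nabla f(x_t)+\nu s_t\|\le\delta\|s_t\|$. Completing the square shows that this is equivalent to
$$\|s_t+h\nabla f(x_t)\|\le\frac\delta\nu\,h\|\nabla f(x_t)\|,\qquad h=\frac\nu{\nu^2-\delta^2}.$$
Moreover, the Lipschitz constant of $\nabla f$ tends to zero as $t_0$ grows. Hence gradient descent with relative gradient error $q\in(0,1)$ and any constant stepsize has worst-case error $\Omega(T^{-\sqrt{1-q^2}})$ on smooth convex functions, for a given initial distance.

The remaining regime is $\nu=\delta$ and $b<1/2$. Here one function of two variables defeats the method for all time.

**Theorem 8.** *Let the parameters be given by (2.7) with $\nu=\delta$ and $b<1/2$. There are a convex $f\in C^\infty(\mathbb R^2)$ satisfying (1.2), with a bounded Hessian and a minimizer $x_*$, and a run with $r_0=R$ such that*
$$r_t\to\infty\qquad\text{and}\qquad\inf_t\Delta_t>0.$$

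*Proof.* Put $\beta=(1-2b)/6$ and $a=(1+\beta)/2$, so that $3a<2-b-\beta$. Choose an integer $p\ge2$ so large that $\alpha:=pa/(p-1)$ satisfies
$$3\alpha\le2-b-\beta.\tag{3.10}$$
Since $b<1/2$, this also gives $\alpha+b<1$. Define
$$h(\xi,y)=\int_0^1\sigma^{p-2}\varphi(y-\sigma\xi)\,d\sigma.$$
The function $h$ is convex, nonnegative and zero at the origin. Its second and third derivatives are bounded. For $\xi>y>1$, the substitution $z=\sigma\xi$ gives $h(\xi,y)=P(y)/\xi^{p-1}$, where
$$P(y)=\int_0^\infty z^{p-2}\varphi(y-z)\,dz=\frac1{p(p-1)}\int_0^1(y-v)^p\varphi''(v)\,dv.$$
On $[1,\infty)$, $P$ is a positive polynomial of degree $p$.

Consider the curve $X(u)=(\xi(u),y(u))$ with
$$y(u)=u^a,\qquad\xi(u)=\Big(\frac{P(u^a)}{1+u^{-\beta}}\Big)^{1/(p-1)}\asymp u^\alpha.$$
Since $\alpha>a$, there is $u_0>1$ such that $\xi(u)>y(u)>1$ for $u\ge u_0$. For these $u$, we have $h(X(u))=1+u^{-\beta}$. Differentiating $P(y)/\xi^{p-1}$ and the curve gives
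$$\|\nabla h(X(u))\|^2+\|\nabla^2h(X(u))\|\lesssim y(u)^{-2}=u^{-1-\beta},\qquad\|X'(u)\|\lesssim u^{\alpha-1}.\tag{3.11}$$

Let $\ell=R/\|X(u_0)\|$. For a large integer $N$, set
$$f(x)=N^{-5/4}h(x/\ell),\qquad u_t=u_0+t/N,\qquad x_t=\ell X(u_t).$$
Then $x_*=0$, $r_0=R$, $r_t\to\infty$ and $\Delta_t\ge N^{-5/4}$. Condition (1.2) holds once $N$ is large. It remains to verify (3.1). The constants below do not depend on $N$.

Write $\omega_t=u_t^{-1-\beta}$ and $Q_t=\nabla^2f(x_t)+\frac{\eta_t}2\|s_t\|I$. We have $\|s_t\|\lesssim u_t^{\alpha-1}/N$ and $\eta_t\le\eta(Nu_t)^b$. By (3.10), (3.11) and $\alpha+b<1$,
$$\|Q_t\|\lesssim1,\qquad\|\nabla f(x_t)\|^2+\|Q_t\|\|s_t\|^2\lesssim\big(N^{-5/2}+N^{-13/4}+N^{b-3}\big)\omega_t\lesssim N^{-5/2}\omega_t.$$
On the other hand, convexity gives
$$-\langle\nabla f(x_t),s_t\rangle\ge f(x_t)-f(x_{t+1})\gtrsim N^{-9/4}\omega_t.$$
For large $N$, the vector $v_t=\nabla f(x_t)+Q_ts_t$ therefore satisfies
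$$\|v_t\|^2\lesssim N^{-5/2}\omega_t,\qquad-\langle v_t,s_t\rangle\gtrsim N^{-9/4}\omega_t.$$
Increasing $N$ if necessary, we get $\|v_t\|^2\le-2\delta\langle v_t,s_t\rangle$ for all $t$. This is equivalent to $\|v_t+\delta s_t\|\le\delta\|s_t\|$, which is (3.1). ∎

## 4 Inexact Newton method with varying shifts

A larger shift brings the exponent $c$ closer to one, but it shortens the steps. We now determine the best compromise over all schedules $\nu_t\ge\delta$, monotone or not. Throughout this section, $\eta_t=\eta\ge\gamma$ is constant.

Put $q_t=\delta/\nu_t\in(0,1]$ and $S_t=\sum_{j<t}q_j$. Let $T_k$ be the first $t$ with $S_t\ge2^k$, and let $T_k=\infty$ if there is none. For finite $T_k$ and $T_K$, put
$$\pi_k=2^k/T_k,\qquad\Pi_K=\sum_{k=2}^K\pi_k^2.$$

**Lemma 9.** *The following bounds hold, already on convex quadratics.*

*a) $\mathcal E_T\gtrsim1/(1+S_T)$ for all $T\ge1$.*

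*b) $\mathcal E_{T_K}\gtrsim2^{-K}\Pi_K$ for all $K\ge2$ with $T_K<\infty$.*

*Proof.* After scaling, we may assume that $\delta=1$. Let $\lambda=1/(2+3\eta R)$. By the triangle inequality, (3.1) holds whenever
$$\|\nabla^2f\|\le\lambda,\qquad\|s_t\|\le3\lambda R,\qquad\|\nabla f(x_t)+\nu_ts_t\|\le\tfrac12\|s_t\|.\tag{4.1}$$

For part a), take $f(x)=\lambda x^2/(2+2S_T)$ on $\mathbb R$, with $x_0=R$ and $s_t=-q_tf'(x_t)$. Then (4.1) holds, and $x_T\ge(1-\lambda)R\ge R/2$.

For part b), take $f(x)=\frac12\sum_{k=1}^K\lambda_k(x^{(k)})^2$ with
$$\lambda_1=\lambda2^{-K},\qquad x_0^{(1)}=0,\qquad\lambda_k=\lambda2^{-k},\qquad x_0^{(k)}=R\pi_k/\sqrt{\Pi_K}\qquad(2\le k\le K).$$
Let $\Gamma_t$ be the norm of the last $K-1$ coordinates of $\nabla f(x_t)$, and set
$$s_t=-q_t\nabla f(x_t)+\tfrac12q_t^2\Gamma_te_1.$$
Thus the coordinates $k\ge2$ follow gradient descent, while the Hessian error pushes the first coordinate away from zero. All coordinates stay nonnegative, $\Gamma_t\le\lambda R$, and
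$$x_t^{(1)}\le\sum_jq_j\Gamma_j\le\sum_{k\ge2}\sum_jq_j\lambda_kx_j^{(k)}\le\sum_{k\ge2}x_0^{(k)}\le\sqrt KR.$$
Hence $\lambda_1x_t^{(1)}\le\lambda R$ and $\|s_t\|\le3\lambda R$. Also, $\|\nabla f(x_t)+\nu_ts_t\|=q_t\Gamma_t/2\le\|s_t\|/2$. So (4.1) holds.

For $k\ge2$, we have $S_{T_k}<2^k+1\le\frac542^k$, and thus
$$\prod_{j<T_k}(1-\lambda_kq_j)\ge1-\tfrac54\lambda\ge\tfrac38.$$
Consequently $\Gamma_t\ge\frac38\lambda_kx_0^{(k)}$ for $t\le T_k$. The same estimate with $k=K$ shows that each push to the first coordinate retains at least $3/8$ of its size until time $T_K$.

The sum of $q_t$ over $T_{k-1}\le t<T_k$ is at least $2^{k-1}-1\ge2^{k-2}$. By the Cauchy–Schwarz inequality, the sum of $q_t^2$ over this range is at least $4^{k-2}/T_k$. Therefore
$$x_{T_K}^{(1)}\gtrsim\sum_{k=2}^K\frac{4^k}{T_k}\,2^{-k}x_0^{(k)}=R\sqrt{\Pi_K},$$
and $f(x_{T_K})\gtrsim2^{-K}\Pi_K$. ∎

**Theorem 10.** *Let $F:\{1,2,\dots\}\to(0,\infty)$ be nondecreasing. There is a schedule $\nu_t\ge\delta$ with $\mathcal E_T=O(F(T)/T)$ if and only if*
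$$\sum_{t\ge1}\frac1{tF(t)^2}<\infty.\tag{4.2}$$
*Under (4.2), the schedule $\nu_t=2\delta+F(t+1)$ attains this rate and also guarantees $\sup_tr_t\lesssim1$.*

*Proof.* Assume (4.2) and use the stated schedule. By (2.2) and (2.5), for $t\ge1$ we have $\bar\delta_t\lesssim1$ and $a_t\asymp1/\nu_t$. Since $\nu_t$ is nondecreasing, $A_t\gtrsim t/\nu_{t-1}$ and $\theta_t\lesssim1/t$. Furthermore,
$$1-c_t\le1-c_t^2=\bar\delta_t^2/\bar\nu_t^2\lesssim F(t)^{-2}.$$
Lemma 3 and (4.2) now give $V_T\lesssim1$. Hence $r_T\lesssim1$ and $\Delta_T\lesssim1/A_T\lesssim F(T)/T$.

Conversely, suppose that some schedule gives $\mathcal E_T=O(F(T)/T)$. By Lemma 9b), $F(T_K)\gtrsim\Pi_K/\pi_K$ whenever $K\ge2$ and $T_K<\infty$. Since $\pi_K^2/\Pi_K^2\le1/\Pi_{K-1}-1/\Pi_K$ for $K\ge3$, it follows that
$$\sum_{K\ge2:\,T_K<\infty}F(T_K)^{-2}<\infty.$$
Now consider any $K\ge2$. If $T_K\le4^K$, then $F(4^K)^{-2}\le F(T_K)^{-2}$. Otherwise $S_{4^K}<2^K$, and Lemma 9a) gives $F(4^K)\gtrsim2^K$. Thus $\sum_KF(4^K)^{-2}<\infty$, which is equivalent to (4.2) by Cauchy's condensation test. ∎

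## 5 Implementation issues

When no useful bound on the level set is available, the results suggest two ways to set the parameters.

If the number of iterations is not known in advance, one can keep $\eta_t=\gamma$ and let the shift grow like $(\log t)^{1/2+\epsilon}$. By Theorem 10, boundedness of the iterates is then a conclusion rather than an assumption. This choice needs no estimate of $R$ and does not change the cost of a step.

If the horizon $T$ is known, the logarithm can be removed by taking $\nu_t=\delta$ and $\eta_t=\gamma T$. Indeed, (2.1) gives
$$\Delta_1+\frac{\gamma T}{12}r_1^3\le\delta R^2+\frac{\gamma T}3R^3.$$
Together with the first inequality in (2.2), this bounds $r_1$ and all $\|s_t\|$ independently of $T$. Lemma 2 then bounds $r_t$ for $t\le T$, and (2.8) gives $\Delta_T=O(1/T)$.

The lower bounds use adversarial Hessian errors and parameter schedules fixed in advance. They describe what can be deduced from an error bound such as Assumption 1, and do not show that independent subsampling produces these trajectories. The dimension of the hard instance is $O(T)$ in Theorem 6, two in Theorem 8, and $O(\log T)$ in Lemma 9.

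## 6 Conclusion

The boundedness assumption in the analysis of INCR cannot be removed. Without it, the method with its original parameters may fail to minimize a convex function in the plane. A larger constant shift restores convergence, with the exact exponent $\sqrt{1-\delta^2/\nu^2}$. A slowly growing shift restores bounded iterates and nearly the rate $1/T$, and condition (4.2) describes exactly how close any schedule of shifts can come.
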